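# Stable and Unstable Averaging for Mixtures of Adaptors

Claude

*Autonomous unpublished manuscript*

## Abstract

FLoRAL personalizes a federated model by letting each client mix a few shared adaptors. Its server averages each adaptor with weights proportional to the clients' mixture weights. We ask whether this averaging converges. In general it does not, even for noiseless least squares with the true mixtures and an arbitrarily small learning rate. We characterize the aggregation weights that are free of this instability. For Gaussian data and a symmetric population of clients, we find the sharp window of sample sizes in which training with one local step diverges. With many adaptors, the window runs from $\tau^2$ to $\tau^{-2}$ samples per parameter, where $\tau$ is the correlation between the mixture weights and their squares. Further local steps cannot close it. We also prove non-convergence with learned mixtures and preconditioned low-rank factors. A one-line change to the server removes the instability.

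## 1 Introduction

Clients in federated learning (FL) often need different models but have too little data to train them alone. Federated Low-Rank Adaptive Learning (FLoRAL), due to Almansoori, Horváth and Takáč [1], gives all clients one base model and $C$ low-rank adaptors (LoRAs) [2]. Client $k$ combines the adaptors with a probability vector $\pi^k$, its *router*.

After local training, the server averages adaptor $c$ with weights proportional to $\pi_c^k$ [1, Algorithm 1]. This is natural when the router mixes *losses*, because the average then supplies the factor $\pi_c^k$ in the gradient of the objective. The convergence rates in [1] concern that setting. The practical algorithm mixes *weights*, so the local gradient already contains a factor $\pi_c^k$. Clients therefore predict with $\pi_c^k$, while the server updates with $(\pi_c^k)^2$.

One might expect this only to reweight the clients, which would be harmless when one model fits them all. However, each adaptor receives a different reweighting, and the adaptors are coupled through the loss. We show that this can make the common optimum unstable.

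**Contributions**

1. We prove a dichotomy for arbitrary aggregation weights. Either a round is a preconditioned gradient step on a reweighted objective, or some least-squares problem diverges however small the learning rate (Theorem 4.2). FLoRAL falls in the second case for almost all routers once there are $C+2$ clients.
2. We show that divergence needs no adversarial data. For Gaussian inputs it occurs in a window around the interpolation threshold, and we compute both endpoints (Theorem 4.5).
3. We prove non-convergence for the complete algorithm, with Softmax routers, trained LoRA factors and LoRA preconditioning (Theorem 4.6).
4. We give a convergent server update that agrees with FLoRAL on one-hot routers (Proposition 5.1).

## 2 Related Work

**Federated mixtures** FedEM [3] and the rates in [1] concern mixtures of losses, so our results do not contradict them. FedLEASE [4] couples its LoRA experts, but its analysis assumes that the coupling is contractive. Usage-dependent aggregation also appears in federated mixtures of experts [5, 6, 7], whose input-dependent gates we do not treat. Salehi et al. [8] show that soft mixtures of weights arise when clients hold mixtures of regression tasks. We know of no earlier stability criterion for router-weighted averaging with the mixture inside the loss.

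**Objective inconsistency** Local steps can make FedAvg [9] optimize a surrogate objective [10, 11]. On the noiseless quadratics that we study, those surrogates have the correct minimizers. The failure here is that the iterates move away from these minimizers.

**Unmatched updates** Tomographic iterations can diverge when the backprojector is not the transpose of the projector [12, 13]. Our iteration has this form. The separation argument in Theorem 4.2 comes from the theory of diagonal stability [14], in particular Kraaijevanger's Hadamard-product criterion [15]. We realize its certificate as client data and deduce which server rules it allows.

**Random matrices** Akemann, Byun and Kang [16] study a product of two rectangular Gaussian matrices with entrywise correlation $\tau$. Its limiting spectrum has the origin in its interior when the aspect ratio lies in $[1,\tau^{-2})$. This agrees with our window as $C\to\infty$. Our matrices have a block structure outside their model, and we treat finite $C$, a shared base and local steps. Our expansion uses the coherent-potential method for free variables [17] and the orthogonality argument of [18, 19].

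## 3 Preliminary

**Notation** Superscripts $k\in[K]$ index clients, and subscripts $c\in[C]$ index adaptors, with $C\ge2$. The client weights $p^k>0$ sum to one, and $m_c=\sum_kp^k\pi_c^k$. The matrix $\Pi$ has rows $(\pi^k)^\top$. We write $\mathbf 1$ for the all-ones vector and $\odot$ for the entrywise product.

### 3.1 Averaging a mixture of adaptors

Given a base $u\in\mathbb R^d$ and adaptors $a_c\in\mathbb R^d$, the loss is

$$\sum_kp^kf^k(w^k),\qquad w^k=u+\sum_c\pi_c^ka_c. \tag{FML}$$

This additive form covers bias adaptors and full-rank adaptors. Trained LoRA factors enter in Section 4.3.

In one round, every client takes $H$ exact gradient steps with learning rate $\eta$ and returns $(u^k,a_1^k,\dots,a_C^k)$. The server sets

$$u\leftarrow\sum_kp^ku^k,\qquad a_c\leftarrow a_c+\sum_k\omega_c^k(a_c^k-a_c),$$

where $\omega_c^k\ge0$. FedAvg uses $\omega_c^k=p^k$, and FLoRAL uses $\omega_c^k=p^k\pi_c^k/m_c$.

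Except in Section 4.3, we make two assumptions that favor the algorithm.

**Assumption 3.1 (Known routers).** The routers are fixed and span $\mathbb R^C$.

**Assumption 3.2 (Noiseless least squares).** We have $f^k(w)=\frac12(w-w_*^k)^\top A^k(w-w_*^k)$, where $0\preceq A^k\preceq LI$ and $w_*^k=u^*+\sum_c\pi_c^ka_c^*$.

We call $(\eta,H)$ *admissible* if $H=1$ and $\eta>0$, or if $H\ge2$ and $0<\eta\le1/(2L)$.

### 3.2 The round matrix

Let $e$ stack the errors $e_c=u+a_c-u^*-a_c^*$, and put $\beta^k=1+\|\pi^k\|^2\le2$. A local step with gradient $g$ moves $u$ by $-\eta g$ and $a_c$ by $-\eta\pi_c^kg$. It therefore moves $w^k$ by $-\eta\beta^kg$. Summing the $H$ gradients shows that one round maps $e$ to $(I-M)e$, where

$$M=\sum_kq^k(\pi^k)^\top\otimes S^k,\qquad q^k=p^k\mathbf 1+\omega^k\odot\pi^k,\qquad S^k=\frac{I-(I-\eta\beta^kA^k)^H}{\beta^k}. \tag{1}$$

For admissible $(\eta,H)$, the matrix $S^k$ is positive semidefinite and has the same kernel as $A^k$. Let $Q$ have rows $(q^k)^\top$.

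## 4 Analysis

We begin with an instance that can be checked by hand. Proofs of the remaining results are in Appendix A.

**Example 4.1.** Take $d=1$, $A^k=1$, and three equally weighted clients with routers $(1,0,0)$, $(0,\frac1{10},\frac9{10})$ and $(\frac12,0,\frac12)$. For FLoRAL,

$$3Q=\begin{pmatrix}3&1&1\\1&13/10&383/140\\3/2&1&43/28\end{pmatrix},\qquad\det(3Q)=-\frac35,\qquad\det\Pi=\frac1{20}.$$

Hence $M=Q^\top\operatorname{diag}(S^k)\Pi$ has negative determinant, and so has a negative eigenvalue. For every admissible $(\eta,H)$, the loss grows exponentially from almost every initialization.

### 4.1 Which weights are stable?

We call the aggregation weights *aligned* with the routers if there are numbers $Z^k>0$ and a matrix $T$ such that

$$q^k=Z^kT\pi^k\quad\text{for all }k,\qquad T+T^\top\succeq0.$$

Here $Z^k$ reweights the clients and $T$ acts as a preconditioner.

**Theorem 4.2 (Dichotomy).** *Fix the routers and the aggregation weights.*

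1. *If the weights are aligned, then every eigenvalue of $M$ has nonnegative real part, for every problem and every admissible $(\eta,H)$. If moreover $T+T^\top\succ0$, the loss tends to zero geometrically whenever $\eta HL$ is below a positive constant depending only on $T$ and the $Z^k$.*
2. *Otherwise, there is a single problem, with $d=K$ and $\operatorname{rank}A^k\le1$, on which $M$ has a negative eigenvalue for every admissible $(\eta,H)$. Its loss grows exponentially from almost every initialization. For $H=1$, the growth persists when a small multiple of $I$ is added to every $A^k$.*

**Corollary 4.3.**

1. *If $C=2$ and there are at least four distinct routers, the FLoRAL weights are not aligned.*
2. *If $C\ge3$ and $K\ge C+2$, the FLoRAL weights are not aligned for Lebesgue-almost all routers.*
3. *Let $C\ge3$, and let $h:[0,1]\to[0,\infty)$ be positive on $(0,1]$. The rule $\omega_c^k=p^kh(\pi_c^k)/\sum_lp^lh(\pi_c^l)$ is aligned for every population of clients if and only if $h$ is constant on $(0,1]$.*

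Within this family, the server may safely take into account whether a client uses an adaptor, but not how much.

### 4.2 A sharp window for Gaussian data

The data in Theorem 4.2 are chosen against the algorithm. We now draw them at random.

**Assumption 4.4 (Symmetric Gaussian clients).** Fix a probability vector $\pi$ with at least three distinct entries and a doubly transitive group $\mathcal G$ of permutations of $[C]$. There are $K=|\mathcal G|$ equally weighted clients, with routers $g\pi$ for $g\in\mathcal G$. Each $A^k$ is the sample second-moment matrix of $n$ standard Gaussian vectors, all independent. We let $d\to\infty$ with $n/d\to\gamma\in(0,\infty)$. The initial errors are deterministic, and their Gram matrix $(\langle e_c,e_{c'}\rangle)$ has a nonzero limit.

One may use all permutations, or the $C(C-1)$ affine maps when $C$ is prime. Admissibility now refers to the limiting smoothness $L=(1+\gamma^{-1/2})^2$. Put $\nu=K\gamma$. The model has $Cd$ identifiable parameters, so $\nu/C$ is the number of samples per parameter.

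Let $\tau\in(0,1)$ be the correlation coefficient of $\pi_c$ and $\pi_c^2$ for uniform $c\in[C]$. Define

$$\lambda_0=1+\|\pi\|^2,\qquad\lambda_1=\frac{C\sum_c\pi_c^3-\|\pi\|^2}{C-1},\qquad\ell_i(\kappa)=\frac{\lambda_i}{\lambda_i+\kappa},$$

$$D_1=\ell_0+(C-1)\ell_1,\qquad D_2=|\ell_0|^2+\frac{C-1}{\tau^2}|\ell_1|^2.$$

The equation $D_1=D_2$ has a unique positive root $\bar\kappa$ (Lemma A.1). The two thresholds are

$$\nu_-=D_1(\bar\kappa)\in\big(C\tau^2,\ 1+(C-1)\tau^2\big],\qquad\nu_+=1+\frac{C-1}{\tau^2}. \tag{2}$$

**Theorem 4.5 (Divergence window).** *Under Assumption 4.4, the loss of FLoRAL after $t$ rounds converges in probability, as $d\to\infty$, to a number $\mathcal L_t$.*

1. *If $H=1$ and $\nu_-<\nu<\nu_+$, then $\limsup_t\mathcal L_t^{1/t}>1$ for every $\eta>0$.*
2. *If $H=1$ and $\nu\notin[\nu_-,\nu_+]$, then $\mathcal L_t\to0$ geometrically for all sufficiently small $\eta$.*
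3. *For every admissible $(\eta,H)$, we have $\limsup_t\mathcal L_t^{1/t}>1$ whenever*
$$\nu_-<\nu<\nu_+-\frac{(\nu_+-C)^2}{K+\nu_+-2C}.$$

Observe that $\nu_-<C<\nu_+$. Adding correctly labeled data can therefore turn convergent training into divergent training. The interval in part 3 always contains $C$, and it is nearly the whole window when $K$ is large. Note that the theorem takes $d\to\infty$ before $t\to\infty$.

### 4.3 Learned routers and low-rank factors

Consider the linear layer $W+\sum_c\pi_c^kU_cV_c^\top$, with $\pi^k=\operatorname{Softmax}(\theta^k)$. The local loss is half the mean squared error. As in [1], clients take simultaneous gradient steps in all parameters. They precondition the gradients of $U_c$ and $V_c$ by $(V_c^\top V_c+\epsilon I)^{-1}$ and $(U_c^\top U_c+\epsilon I)^{-1}$, respectively.

The server averages $W$ with the sample proportions $p^k$. It averages each factor with the FLoRAL weights given by the end-of-round routers. Clients keep their $\theta^k$.

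The algorithm can now choose among many global minimizers with different routers. We can make all those with bounded adaptors unstable at once.

**Theorem 4.6 (The complete algorithm).** *Take five clients, two rank-one adaptors and at least two outputs. For every $R\ge1$, there is a noiseless regression problem with unit-norm inputs, generated by a layer with $\|U_1V_1^\top-U_2V_2^\top\|_{\rm op}=1$, that has the following properties for all $H\ge1$ and $\epsilon>0$.*

1. *For every $\eta\in(0,\frac12]$, the Jacobian of the round map has a real eigenvalue greater than $1$ at every global minimizer with $\|U_1V_1^\top-U_2V_2^\top\|_{\rm op}\le R$.*
2. *For all but finitely many such $\eta$, the initializations that converge to one of these minimizers form a set of measure zero.*

The theorem does not assert that the loss is unbounded, and it leaves open convergence to minimizers with larger adaptors.

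## 5 Practical Implementation

Returning to FedAvg restores alignment, but it slows down adaptors that few clients use. We can keep the normalization by $m_c$ and remove only the second router factor:

$$a_c\leftarrow a_c+\frac1{m_c}\sum_kp^k(a_c^k-a_c). \tag{3}$$

This is the column normalization of SART [20], and a similar rescaling is used in federated submodel averaging [21]. It needs no extra communication. For one-hot routers it coincides with FLoRAL, since a client then changes only its own adaptor.

**Proposition 5.1.** *Under Assumptions 3.1 and 3.2, update (3) drives the loss to zero geometrically for every $H\ge1$ and every $0<\eta\le1/(2L)$.*

With learned routers, LoRA factors and $H=1$, a round of (3) is a gradient step on the total loss with a positive definite preconditioner. Its Jacobian at a minimizer therefore has no eigenvalue greater than $1$.

## 6 Examples

Table 1 evaluates (2). In the last three rows, $\pi$ is drawn at random and $C\to\infty$. These entries follow from the law of large numbers and the first four moments of the exponential and lognormal laws.

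| Router profile $\pi$ | $\tau^2$ | Divergence window for $\nu/C$ |
|---|---|---|
| $(\frac23,\frac13,0)$ | $12/13$ | $(0.949,\ 1.056)$ |
| Uniform draw from the simplex | $4/5$ | $(0.8,\ 1.25)$ |
| Softmax of $\mathcal N(0,1)$ logits | $(e+1)/(e^2+1)$ | $(0.44,\ 2.26)$ |
| Softmax of $\mathcal N(0,4)$ logits | $(e^4+1)/(e^8+1)$ | $(0.019,\ 53.6)$ |

*Table 1: Samples per parameter at which FLoRAL with $H=1$ diverges for every learning rate.*

**Discussion** If $\pi$ has exactly two distinct entries, then $\pi_c^2$ is an increasing affine function of $\pi_c$, and the weights of the symmetric population are aligned. One-hot routers are aligned in any population. The ground-truth routers in the experiments of [1] are one-hot, which is consistent with the good behavior reported there under optimal routing.

## 7 Conclusion

We showed that averaging adaptors by their router weights can destabilize noiseless problems. We located the instability sharply for symmetric Gaussian clients and gave a rule that avoids it. Several questions remain:

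- What is the window for populations without symmetry?
- What are its exact endpoints for $H>1$?
- When routers are learned, where do the iterates go after leaving an unstable minimizer?

## A Proofs

### A.1 Alignment and its consequences

**Proof of Theorem 4.2, part 1.** Write $T$ also for $T\otimes I$. Alignment gives $M=TB$, where

$$B=\sum_kZ^k\pi^k(\pi^k)^\top\otimes S^k\succeq0.$$

The nonzero eigenvalues of $M$ are those of $B^{1/2}TB^{1/2}$, whose symmetric part is positive semidefinite. They therefore have nonnegative real part. For $e_+=(I-M)e$, we have

$$e_+^\top Be_+=e^\top Be-(Be)^\top\big(T+T^\top-T^\top BT\big)Be. \tag{4}$$

Since $\|B\|\le\eta HL\sum_kZ^k$, the middle matrix is positive definite when $T+T^\top\succ0$ and $\eta HL$ is small. Also, $\|Be\|^2$ is at least $e^\top Be$ times the least nonzero eigenvalue of $B$. Hence $e^\top Be$ decays geometrically. The loss is a positive semidefinite quadratic form with the same kernel, so it does too. ∎

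**Proof of Theorem 4.2, part 2.** Let $\Gamma=\Pi Q^\top$, whose entries are positive. We first show that some $X\succeq0$ satisfies $(\Gamma X)_{kk}<0$ for all $k$.

Suppose not. We separate the convex cone $\{\operatorname{diag}(\Gamma X):X\succeq0\}$ from the open negative orthant. This gives a nonzero matrix $Z=\operatorname{diag}(Z^k)\succeq0$ with $\operatorname{tr}(Z\Gamma X)\ge0$ for all $X\succeq0$. Thus $N=Z\Gamma$ satisfies $N+N^\top\succeq0$.

If $Nv=0$ or $N^\top v=0$, then $v^\top(N+N^\top)v=0$, and so $(N+N^\top)v=0$. Hence $N$ and $N^\top$ have the same kernel, and therefore the same range. If some $Z^k=0$, then row $k$ of $N$ vanishes, so column $k$ vanishes. This forces $Z=0$, so in fact $Z\succ0$.

As $\Pi^\top Z$ is onto,

$$\operatorname{range}Q=\operatorname{range}N^\top=\operatorname{range}N\subseteq\operatorname{range}(Z\Pi).$$

Thus $Q=Z\Pi T^\top$ for some $T$. Then $N=Z\Pi T\Pi^\top Z$ gives $T+T^\top\succeq0$. The weights are aligned, which is a contradiction.

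Take such an $X$, and let $b_k=-(\Gamma X)_{kk}>0$. The matrix $\operatorname{diag}(b)+\Gamma\odot X$ annihilates $\mathbf 1$. Expanding its determinant in principal minors gives

$$0=\sum_{J\subseteq[K]}\det(\Gamma\odot X)_J\prod_{k\notin J}b_k.$$

The term $J=\varnothing$ is positive, so $\det(\Gamma\odot X)_J<0$ for some $J$.

Write $X$ as the Gram matrix of $x^1,\dots,x^K\in\mathbb R^K$. Set $A^k=x^k(x^k)^\top$ for $k\in J$, and $A^k=0$ otherwise. For admissible $(\eta,H)$ and $k\in J$, we have $S^k=s^kA^k$ with $s^k>0$. Let $F$ and $Y$ have rows $\pi^k\otimes x^k$ and $q^k\otimes x^k$, respectively, for $k\in J$. Then

$$M=Y^\top\operatorname{diag}(s)F,\qquad FY^\top=(\Gamma\odot X)_J.$$

The matrix $FY^\top\operatorname{diag}(s)$ has negative determinant. It therefore has a negative eigenvalue, which $M$ shares. Each round multiplies the residual vector $Fe$ by $I-FY^\top\operatorname{diag}(s)$, and $F$ is onto. Thus the residuals grow exponentially for almost every initial $e$.

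Finally, for $H=1$ the matrix $M/\eta$ does not depend on $\eta$. It keeps an eigenvalue with negative real part when a small multiple of $I$ is added to each $A^k$. The loss is then comparable to $\|e\|^2$, which grows exponentially. ∎

**Proof of Corollary 4.3.** Alignment requires a nonzero $T$ such that every $T\pi^k$ is a multiple of $\tilde q(\pi^k):=q^k/p^k$. For FLoRAL, $\tilde q(\pi)_c=1+\pi_c^2/m_c$.

*Part 1.* Write $\pi=(\alpha,1-\alpha)$. The polynomial $\tilde q_1(T\pi)_2-\tilde q_2(T\pi)_1$ has degree at most three in $\alpha$ and has four roots, so it vanishes identically. The quadratics $\tilde q_1$ and $\tilde q_2$ are coprime, because their roots have real parts $0$ and $1$. Each $\tilde q_c$ therefore divides the affine function $(T\pi)_c$, which forces $T=0$.

*Part 2.* The requirement is a homogeneous linear system in $T$, with coefficients rational in the routers. It suffices to find one configuration whose only solution is $T=0$, since a maximal minor is then nonzero almost everywhere.

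Take the $C$ one-hot routers, the router $(\frac12,\frac12,0,\dots,0)$ and the uniform router, and choose any others freely. Let $v_c$ be the value of $\tilde q$ at the $c$-th one-hot router. These vectors are the columns of $\mathbf 1\mathbf 1^\top+\operatorname{diag}(m)^{-1}\succ0$, so they form a basis. The one-hot clients force $T\pi=\sum_c\alpha_c\pi_cv_c$ for some scalars $\alpha_c$. Direct substitution gives

$$\tilde q(\pi)=\sum_c\Big(\pi_c^2+\tfrac12m_c(1-\|\pi\|^2)\Big)v_c.$$

All these coefficients are positive unless $\pi$ is one-hot. The router $(\frac12,\frac12,0,\dots,0)$ has a zero entry, so it forces $\alpha_1=\alpha_2=0$. The uniform router then forces every $\alpha_c=0$.

*Part 3.* Put $g(x)=xh(x)$. Then $\tilde q(\pi)=\mathbf 1+Dg(\pi)$, where $D$ is positive diagonal and $g$ acts entrywise. If $h$ equals a constant $h_0$ on $(0,1]$, take $T=\mathbf 1\mathbf 1^\top+h_0D$.

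Conversely, let $0<x<s\le1$. Use the one-hot routers together with $(s,0,1-s)$, $(0,s,1-s)$ and $(x,s-x,1-s)$, padded with zeros. These three routers are linearly dependent, so alignment makes their vectors $\tilde q$ dependent. Their third coordinates are equal and positive, so the dependence is affine. Hence $(g(s),0)$, $(0,g(s))$ and $(g(x),g(s-x))$ are collinear, which means $g(x)+g(s-x)=g(s)$. A nonnegative additive function on $[0,1]$ is monotone and hence linear. ∎

**Proof of Proposition 5.1.** The weights $\omega_c^k=p^k/m_c$ are aligned, with $Z^k=p^k$ and $T=\mathbf 1\mathbf 1^\top+\operatorname{diag}(m)^{-1}$. We have $S^k\preceq I/\beta^k\preceq\frac C{C+1}I$ and $\pi^k(\pi^k)^\top\preceq\operatorname{diag}(\pi^k)$. Hence $B\preceq\frac C{C+1}\operatorname{diag}(m)\otimes I$.

The eigenvalues of $T\operatorname{diag}(m)=I+\mathbf 1m^\top$ are $1$ and $2$. It follows that $2T-TBT\succeq\frac2{C+1}T\succ0$, and we conclude from (4) as before. ∎

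### A.2 Locating the window

We first compute the finite-dimensional quantities. We then pass to a limit operator and expand its resolvent in orthogonal terms. The window is where this expansion breaks down at a positive argument.

Here $m_c=1/C$, so $q^k=(\mathbf 1+C\,\pi^k\odot\pi^k)/K$. Let $\Lambda=Q^\top\Pi$. For $\operatorname{Re}\kappa>-\lambda_1$, put

$$G=(\kappa I+\Lambda)^{-1},\qquad P=\Pi GQ^\top,\qquad\varphi=D_1(\kappa)/K.$$

**Lemma A.1 (Router algebra).** *The matrix $\Lambda$ has eigenvalue $\lambda_0$ on $\mathbf 1$ and $\lambda_1\in(0,\lambda_0)$ on $\mathbf 1^\perp$. The norm $\|Gq^l\|$ does not depend on $l$, and*

$$P_{ll}=\varphi,\qquad\sum_k|P_{kl}|^2=D_2/K.$$

*Moreover, there is $\bar\kappa>0$ such that $D_2>D_1$ on $[0,\bar\kappa)$ and $D_2<D_1$ on $(\bar\kappa,\infty)$, and the bounds in (2) hold.*

**Proof.** By double transitivity, the average of $(gv)(gv')^\top$ over $\mathcal G$ has constant diagonal and constant off-diagonal entries. Its eigenvalues are $(\mathbf 1^\top v)(\mathbf 1^\top v')/C$ on $\mathbf 1$ and $\frac C{C-1}\operatorname{Cov}(v_c,v'_c)$ on $\mathbf 1^\perp$. This gives the eigenvalues of $\Lambda$, with $0<\lambda_1\le\|\pi\|^2<\lambda_0$. It also shows that $\Pi^\top\Pi\succ0$, and that $(\Pi^\top\Pi)(Q^\top Q)$ has eigenvalues $\lambda_0^2$ and $\lambda_1^2/\tau^2$ on these two spaces.

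Therefore $\operatorname{tr}P=\operatorname{tr}(G\Lambda)=D_1$ and $\|P\|_F^2=\operatorname{tr}(\Pi^\top\Pi\,G\,Q^\top Q\,G^*)=D_2$. The group permutes the clients transitively and commutes with $G$, which gives the statements for each $l$.

For real $\kappa>0$, we have $D_2-D_1=(C-1)\ell_1(\ell_1/\tau^2-1)-\ell_0(1-\ell_0)$. With $\delta=\tau^{-2}-1$, this has the sign of

$$(C-1)\lambda_1\Big(\frac{\delta\lambda_1}\kappa-1\Big)\Big(\frac{\lambda_0+\kappa}{\lambda_1+\kappa}\Big)^2-\lambda_0.$$

The last expression decreases strictly from $+\infty$ to $-\lambda_0$ on $(0,\delta\lambda_1]$ and is negative afterwards. Also $D_2(0)=\nu_+>C=D_1(0)$. At the root, $\ell_0>\ell_1>\tau^2$ and $(C-1)(\ell_1-\tau^2)\le\ell_0(1-\ell_0)$. Since $\ell_0(2-\ell_0)\le1$, we obtain (2). ∎

**The limit operator** Let $\mu$ be the Marchenko–Pastur law with mean $1$ and variance $1/\gamma$. It is supported in $[0,L]$ and has mass $(1-\gamma)_+$ at zero. Let $L_0^2$ be the mean-zero subspace of the complex space $L^2(\mu)$. The free product space [22] is

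$$\mathcal H=\mathbb C\Omega\ \oplus\ \bigoplus_{j\ge1}\ \bigoplus_{k_1,\dots,k_j}(L_0^2)^{\otimes j},$$

where $\Omega$ is a unit vector and consecutive labels $k_i\in[K]$ are distinct.

Let $\mathcal H^k$ be the sum of $\mathbb C\Omega$ and the summands whose first label is not $k$. For $\zeta\in\mathcal H^k$ and $y\in L_0^2$, let $y\otimes_k\zeta$ be the tensor with new first label $k$, and set $1\otimes_k\zeta=\zeta$. This identifies $\mathcal H$ with $L^2(\mu)\otimes\mathcal H^k$. Let $\mathsf A^k$ multiply the first factor by its variable $a$.

We use the asymptotic freeness of independent real Wishart matrices [22, 23]. It states that, for every noncommutative polynomial $f$,

$$d^{-1}\operatorname{tr}f(A^1,\dots,A^K)\to\langle\Omega,f(\mathsf A^1,\dots,\mathsf A^K)\Omega\rangle\quad\text{in probability}.$$

The $A^k$ are jointly orthogonally invariant, and their norms are bounded in probability. Hence $v^\top f(A)v'-\langle v,v'\rangle\,d^{-1}\operatorname{tr}f(A)\to0$ in probability for bounded deterministic vectors $v,v'$.

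Let $S(a)=(1-(1-\eta\lambda_0a)^H)/\lambda_0$, and define

$$\mathsf M=\sum_kq^k(\pi^k)^\top\otimes S(\mathsf A^k),\qquad\psi_t=(I-\mathsf M)^t(v\otimes\Omega)\quad(v\in\mathbb R^C).$$

Write the limiting initial Gram matrix as a finite sum of terms $vv^\top$ with $v\ne0$. By (1), the limit $\mathcal L_t$ exists and is the sum, over these $v$, of

$$\frac1{2K}\sum_k\big\langle(\pi^k)^\top\psi_t,\ \mathsf A^k(\pi^k)^\top\psi_t\big\rangle. \tag{5}$$

It therefore suffices to treat a single $v\ne0$.

**Lemma A.2 (Resolvent expansion).** *Suppose that $\sigma\in\mathbb C$ and $y\in L_0^2$ satisfy*

$$\big((1-\varphi)\sigma+\varphi S\big)y=S-\sigma, \tag{6}$$

*and that $\rho:=\|y\|^2(D_2/K-|\varphi|^2)<1$. Then there is $\chi\in\mathbb C^C\otimes\mathcal H$ with $(\kappa\sigma+\mathsf M)\chi=\sigma\,v\otimes\Omega$ and*

$$\|\chi\|^2=\|Gv\|^2+\frac{\|Gq^1\|^2\,\|y\|^2\,\|\Pi Gv\|^2}{1-\rho}. \tag{7}$$

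**Proof.** Define

$$\xi_1^k=(\Pi Gv)_k\;y\otimes_k\Omega,\qquad\xi_{j+1}^k=-y\otimes_k\sum_{l\ne k}P_{kl}\xi_j^l.$$

The vector $\xi_j^k$ lies in the summands of length $j$ with first label $k$, so these vectors are mutually orthogonal. Lemma A.1 gives $\sum_k\|\xi_{j+1}^k\|^2=\rho\sum_k\|\xi_j^k\|^2$. Thus $\xi^k=\sum_j\xi_j^k$ converges, and

$$\xi^k=y\otimes_k\zeta^k,\qquad\zeta^k=(\Pi Gv)_k\,\Omega-\sum_{l\ne k}P_{kl}\xi^l\in\mathcal H^k.$$

Set $\chi=Gv\otimes\Omega-\sum_kGq^k\otimes\xi^k$. Orthogonality gives (7).

Next, $(\pi^k)^\top\chi=\zeta^k-\varphi\xi^k=(1-\varphi y)\otimes_k\zeta^k$. Equation (6) says that $S(1-\varphi y)=\sigma(1-\varphi y+y)$. Hence

$$S(\mathsf A^k)(\pi^k)^\top\chi=\sigma\big((\pi^k)^\top\chi+\xi^k\big). \tag{8}$$

It follows that $(\kappa\sigma+\mathsf M)\chi=\sigma(\kappa+\Lambda)\chi+\sigma\sum_kq^k\otimes\xi^k=\sigma\,v\otimes\Omega$. ∎

**Lemma A.3 (One local step).** *Let $S(a)=\eta a$ and $|\varphi|^2<\gamma$. Then (6) holds with $\sigma=\eta(1-\varphi/\gamma)$ and some $y\in L_0^2$ that is holomorphic in $\varphi$. Moreover,*

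$$\rho=\frac{D_2/K-|\varphi|^2}{\gamma-|\varphi|^2}.$$

**Proof.** By scaling, take $\eta=1$, and put $b=\gamma^{-1/2}$. The orthonormal polynomials of $\mu$ satisfy $o_0=1$ and the standard recurrence

$$a\,o_0=o_0+b\,o_1,\qquad a\,o_j=b\,o_{j-1}+(1+b^2)o_j+b\,o_{j+1}\quad(j\ge1).$$

Take $y=\sum_{j\ge1}b(-b\varphi)^{j-1}o_j$, so that $\|y\|^2=1/(\gamma-|\varphi|^2)$. Note that $(1-\varphi)\sigma+\varphi(1+b^2)=1+b^2\varphi^2$. The left side of (6) therefore has coefficient $b^2\varphi=1-\sigma$ on $o_0$, coefficient $b$ on $o_1$, and coefficient zero on every other $o_j$. It equals $a-\sigma$. ∎

Let $\kappa_0=0$ if $\nu\ge C$. Otherwise, let $\kappa_0>0$ solve $D_1(\kappa_0)=\nu$. Since $D_1$ is decreasing, Lemma A.1 gives

$$D_2(\kappa_0)>\nu\ \text{ if }\nu\in(\nu_-,\nu_+),\qquad D_2(\kappa_0)<\nu\ \text{ if }\nu\notin[\nu_-,\nu_+]. \tag{9}$$

**Proof of Theorem 4.5, parts 1 and 3.**

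*Step 1: solving (6).* For real $\kappa>\kappa_0$, we have $0<\varphi<\bar\gamma:=\min(\gamma,1)$, because $K\ge C(C-1)>C$. For $\sigma>0$, let $y=(S-\sigma)/((1-\varphi)\sigma+\varphi S)$.

The integral $\int y\,d\mu$ has strictly negative derivative in $\sigma$. Its limit as $\sigma\to0$ is $\bar\gamma/\varphi-(1-\bar\gamma)/(1-\varphi)>0$, and its limit as $\sigma\to\infty$ is $-1/(1-\varphi)$. It thus has a unique zero $\sigma>0$. By the implicit function theorem, this zero is real-analytic in $\varphi$, including at $\varphi=0$, where it equals $\int S\,d\mu>0$.

Consequently $\sigma$ and $\rho$ are real-analytic on $(\kappa_0,\infty)$. As $\kappa\to\infty$, we have $\rho\to0$ and $\kappa\sigma\to\infty$.

*Step 2: $\rho>1$ near $\kappa_0$.* In part 1, this follows from Lemma A.3 and (9).

In part 3, the upper bound on $\nu$ equals $(K\nu_+-C^2)/(K+\nu_+-2C)$. This is less than $K$, so $\gamma<1$. The function $y$ has mean zero and equals $-1/(1-\varphi)$ on an atom of mass $1-\gamma$. Cauchy–Schwarz on the complement of the atom gives

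$$\rho\ge\frac{1-\gamma}{\gamma(1-\varphi)^2}\Big(\frac{D_2}K-\varphi^2\Big).$$

Let $\kappa\downarrow\kappa_0$. If $\nu\le C$, then $\varphi\to\gamma$, and the limit of the right side exceeds $1$ by (9). If $\nu>C$, then $\varphi\to C/K$, and the limit is

$$\frac{(K-\nu)(K\nu_+-C^2)}{\nu(K-C)^2}.$$

This exceeds $1$ exactly when $\nu$ is below the stated upper bound.

*Step 3: growth.* Let $\kappa_*>\kappa_0$ be the largest root of $\rho=1$. Suppose that $\limsup\mathcal L_t^{1/t}\le1$. Since $S(a)^2=O(a)$ on $[0,L]$, equation (5) gives $\|\psi_{t+1}-\psi_t\|^2=O(\mathcal L_t)$. Hence $\limsup\|\psi_t\|^{1/t}\le1$, and

$$\Psi(z)=\sum_{t\ge0}(1+z)^{-t-1}\psi_t$$

is holomorphic on $|1+z|>1$. For large $z$, it equals $(z+\mathsf M)^{-1}(v\otimes\Omega)$.

By Lemma A.2, $\sigma^2\|\Psi(\kappa\sigma)\|^2$ equals the right side of (7) for large $\kappa$. Both expressions are real-analytic on $(\kappa_*,\infty)$, so they agree on that interval. As $\kappa\downarrow\kappa_*$, the first stays bounded, because $\kappa\sigma$ has a positive limit. The second tends to infinity, because $\rho\to1$ and the numerator has a nonzero limit. This is a contradiction. ∎

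**Proof of Theorem 4.5, part 2.** Write $\mathsf M=\eta\mathsf M_1$. We apply Lemmas A.2 and A.3 to $\mathsf M_1$, so that $\sigma=1-D_1/\nu$.

By (9), there is $\kappa_1\in(-\lambda_1,\kappa_0)$ with $\vartheta:=D_2(\kappa_1)/\nu<1$. On the half-plane $\operatorname{Re}\kappa\ge\kappa_1$, we have $|\ell_i(\kappa)|\le\ell_i(\kappa_1)$. Hence $|\varphi|^2\le D_2/K\le\vartheta\gamma$ and $\rho\le\vartheta$. The series in Lemma A.2 converges locally uniformly, so $\chi$ is holomorphic in the interior of this half-plane.

Put $g(\kappa)=\kappa D_1(\kappa)/\nu$, so that $\kappa\sigma=\kappa-g(\kappa)$. The identity $\kappa\ell_i=\lambda_i-\lambda_i^2/(\lambda_i+\kappa)$ shows that, on the half-plane,

$$|g'(\kappa)|\le\vartheta,\qquad\operatorname{Re}g(\kappa)\ge g(\kappa_1).$$

In particular, $z_1:=\kappa_1-g(\kappa_1)<\kappa_0-g(\kappa_0)=0$. For $\operatorname{Re}z>z_1$, the map $\kappa\mapsto z+g(\kappa)$ is a contraction of the half-plane into its interior. Its fixed point $\kappa(z)$ is holomorphic and satisfies $\kappa\sigma=z$ and $\kappa(0)=\kappa_0$.

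Thus $\Phi(z)=\kappa(z)\chi(\kappa(z))$ is holomorphic on $\operatorname{Re}z>z_1$, and $(z+\mathsf M_1)\Phi(z)=z\,v\otimes\Omega$. The formula $z(z+\mathsf M_1)^{-1}(v\otimes\Omega)$ extends it to the complement of

$$\{z:\operatorname{Re}z\le z_1,\ |z|\le\|\mathsf M_1\|\}.$$

For $\eta<2|z_1|/\|\mathsf M_1\|^2$, this compact set lies in the disc $|1+\eta z|<1$. The Laurent series of $\Phi$ at infinity is

$$\Phi(z)=\psi_0+\sum_{t\ge1}(1+\eta z)^{-t}(\psi_t-\psi_{t-1}).$$

It therefore converges on $|1+\eta z|>r$ for some $r<1$. Hence $\psi_t\to\Phi(0)$ geometrically. Multiplying (8) by $\kappa_0$ and using $\kappa_0\sigma=0$ gives $\mathsf A^k(\pi^k)^\top\Phi(0)=0$ for all $k$. By (5), the loss tends to zero geometrically. ∎

### A.3 Instability of the complete algorithm

Given vectors $x^k\in\mathbb R^2$ and numbers $s_k$, indexed by a four-element set $J$, let $\mathcal D(s)$ be the determinant with rows $(x^k,s_kx^k)$. Powers of vectors are taken entrywise. Column operations give $\mathcal D(1-s)=\mathcal D(s)$.

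**Lemma A.4 (Opposite signs).** *For distinct $\alpha_1,\dots,\alpha_5\in[0,1]$, there are a four-element set $J\subset[5]$ and unit vectors $x^k$ such that*

$$\mathcal D(\alpha)\ne0,\qquad\mathcal D(\alpha^2)\,\mathcal D((1-\alpha)^2)<0. \tag{10}$$

**Proof.** The polynomials $1$, $\alpha^2$, $(1-\alpha)^2$ and $\alpha^2(1-\alpha)^2$ are independent and have degree at most four. Their evaluation matrix at five points therefore has four independent rows, which define $J$.

Take $x^k=(1,\alpha_k^2+\delta\alpha_k)$. At $\delta=0$, we have $\mathcal D((1-\alpha)^2)\ne0$ by the choice of $J$, and $\mathcal D(\alpha)$ is a Vandermonde determinant up to sign. Furthermore,

$$\mathcal D(\alpha^2)=\delta\det[1,\alpha,\alpha^2,\alpha^4]+O(\delta^2).$$

The coefficient of $\delta$ is the Vandermonde determinant times $\sum_{k\in J}\alpha_k>0$. A small $\delta$ of the appropriate sign gives (10). Normalizing the $x^k$ changes no signs. ∎

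**Proof of Theorem 4.6.**

*The data.* The set

$$\mathcal T=\{\alpha\in[0,1]^5:|\alpha_k-\alpha_l|\ge1/(6R)\text{ for }k\ne l\}$$

is compact, and (10) is an open condition on $\alpha$. Hence there are finitely many configurations $(J,x)$ such that each $\alpha\in\mathcal T$ satisfies (10) for at least one of them.

Let the input space have one two-dimensional block for each configuration, and a further two-dimensional block called block $0$. In the block of $(J,x)$, each client $k\in J$ holds the input $x^k$. Every client also holds both basis vectors of block $0$. Generate the labels with $W=0$ and $\pi^k=(k/6,1-k/6)$, taking $U_c$ to be the $c$-th output basis vector and $V_c$ the $c$-th basis vector of block $0$. All labels outside block $0$ are zero.

*The minimizers.* A global minimizer has zero loss, so it is a fixed point of every local step. Consider one that satisfies the norm bound, and let $\alpha_k=\pi_1^k$. On block $0$, the matrix $(\alpha_k-\alpha_l)(U_1V_1^\top-U_2V_2^\top)$ equals $\frac{k-l}6\operatorname{diag}(1,-1)$, padded with zero rows. Hence $U=[U_1\ U_2]$ has rank two and $\alpha\in\mathcal T$.

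Choose a block whose configuration satisfies (10) for $\alpha$. Write $W'$ and $V_c'$ for the parameters in this block. Its residuals are

$$r^k=\Big(W'+\sum_c\pi_c^kU_c(V_c')^\top\Big)x^k,\qquad k\in J.$$

They vanish at the minimizer. Since the $x^k$ span $\mathbb R^2$, we can write $W'=\sum_cU_cb_c^\top$. In these coordinates, $r^k=U\hat r^k$ with

$$\hat r_c^k=\langle b_c+\pi_c^kV_c',\,x^k\rangle. \tag{11}$$

The linear map (11) on $\mathbb R^8$ has determinant $\mathcal D(\alpha)\mathcal D(1-\alpha)=\mathcal D(\alpha)^2>0$. Thus $W'=0$ and $V_c'=0$ at the minimizer.

*The Jacobian.* Changing the sign of $(W',V_1',V_2')$ preserves all losses and preconditioners. It therefore commutes with each local step and with the round map. Their Jacobians at the minimizer consequently preserve the subspace of these parameters.

Put $g_c=(\|U_c\|^2+\epsilon)^{-1}$, and let $N^k$ be the sample size of client $k$. To first order, a local step multiplies $r^k$ by $I-(\eta/N^k)E^k$, where

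$$E^k=I+\sum_cg_c(\pi_c^k)^2U_cU_c^\top\preceq2I.$$

For $\eta\le\frac12$, the matrix $S^k=\frac\eta{N^k}\sum_{j=0}^{H-1}(I-\frac\eta{N^k}E^k)^j$ is positive definite and preserves the range of $U$. To first order, the round subtracts

$$\sum_{k\in J}p^kS^kr^k(x^k)^\top\ \text{ from }W',\qquad\frac{g_c}{m_c}\sum_{k\in J}p^k(\pi_c^k)^2(U_c^\top S^kr^k)\,x^k\ \text{ from }V_c'.$$

The eight-dimensional space with coordinates $(b_c,V_c')$ is therefore invariant. On it, the identity minus the Jacobian is the composition of four maps:

1. The map (11), which has positive determinant.
2. The map $\hat r^k\mapsto\tilde r^k=p^kU^\top S^kU\hat r^k$, which has positive determinant.
3. The map $\tilde r\mapsto\big(\sum_k\tilde r_c^kx^k,\ \sum_k(\pi_c^k)^2\tilde r_c^kx^k\big)_{c=1,2}$, which has determinant $\mathcal D(\alpha^2)\mathcal D((1-\alpha)^2)<0$.
4. Multiplication of the $b$-coordinates by $(U^\top U)^{-1}\otimes I_2$ and of each $V_c'$ by $g_c/m_c$, which has positive determinant.

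The composition has negative determinant and hence a negative eigenvalue. This proves part 1.

*Avoidance.* We use [24, Theorem 2]. It states that if a $C^1$ map has an invertible Jacobian almost everywhere, then only a null set of initial points converges to fixed points whose Jacobian has an eigenvalue of modulus greater than $1$.

Our round map is real-analytic on the whole parameter space. Its Jacobian determinant at the ground truth is a polynomial in $\eta$ that equals $1$ at $\eta=0$. For all but finitely many $\eta$, the determinant is thus a nonzero analytic function of the parameters, and so is nonzero almost everywhere. The cited theorem and part 1 give part 2. ∎
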